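\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Optimal Queuing Delay in Metric Cooperative Caching with Constant Spare Storage and Constant Fetch Speed-up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cooperative caching, the placement determines the service times, and hence the stability, of the queue at every base station (BS). Earlier approximation guarantees for such queues bound the delay saved relative to a reference placement. We bound the delay itself. Each BS is an M/G/1 queue with its own content popularities, served first in first out (FIFO) or by processor sharing, and fetch times are proportional to distances in an arbitrary metric. Suppose that some static placement is stable and meets given per-cell delay targets. In polynomial time we find a placement that meets every target and has at most the optimal average delay, provided that each cache is enlarged by $1+\varepsilon$ times the largest file size and fetching is $O(1/\varepsilon)$ times faster. For unit sizes and integer capacities, one spare file per cache and a constant speed-up suffice. Unless $\mathrm{P}=\mathrm{NP}$, neither resource can be dispensed with. In hierarchical networks, four spare files and a speed-up of two suffice. For the three-route FIFO model of Sun, Chen and Liu, three spare files and no speed-up give an average delay within a factor $(1+\varepsilon)(1+\sqrt{k_3})^2/(4\sqrt{k_3})$ of the optimum, where $k_3$ is the slowdown of the backhaul route. The main tool is a local form of the Shapley--Folkman lemma for metric spaces.
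\end{abstract}

\section{Introduction}
A base station (BS) that holds a requested file can transmit it at once. Otherwise it must fetch the file from another BS or from the core network, and other requests wait in the meantime. A poor placement can therefore make a queue unstable. Since BSs rely on each other's caches, a placement that helps one cell can overload another.

Sun, Chen and Liu \cite{SCL} modeled this effect with one queue per BS and three delivery routes, and asked for the placement of least average delay. They studied the supermodularity of the delay and applied the greedy algorithm. With equal file sizes, and queues that are stable under empty caches, the greedy bound is half of the best possible \emph{reduction} in delay. The guarantees for FemtoCaching \cite{femto} and for Kelly cache networks \cite{kelly} also concern a reduction, and \cite{kelly} assumes that a stable placement is already known. Such guarantees do not bound the ratio of the delay to its optimum. Ioannidis and Yeh \cite{IY} list guarantees on the cost itself, and delay minimization with queuing, as open questions for cache networks.

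Without queues, the \emph{total} access cost is well understood. For equal sizes it can be minimized exactly in hierarchical networks \cite{KPR}. In general metrics, Baev, Rajaraman and Swamy \cite{BRS} give a constant-factor approximation, with each cache enlarged by one largest file when sizes differ; see \cite{Etesami} for a recent ratio of $1+2e$. A bound on the total, however, allows an individual cell to be overloaded.

Stability needs a bound for \emph{each} cell, and this is harder. The related robust $k$-median problem is hard to approximate within any constant \cite{robust}. Filtering \cite{LV} gives per-cell bounds, but it multiplies every capacity by a constant larger than one, so its overhead grows with the cache. The closest result is that of Ghadiri, Singh and Vempala \cite{GSV}, who approximate $m$ clustering objectives simultaneously with $m$ extra centers. Their centers share a single budget. Here the extra copies must be spread over the caches, a constant number to each, and each copy must be near the cells that depend on it.

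In this paper we show that this can be done in every metric. Theorem \ref{thm:general} rounds any fractional placement so that the access cost of \emph{every} cell grows by only a constant factor. Its storage overhead is one file for unit sizes and integer capacities, and $1+\varepsilon$ largest files in general. This essentially matches the overhead that \cite{BRS} needs for the total cost with unequal sizes. In hierarchical networks, Theorem \ref{thm:tree} loses nothing in any cell, using four spare files. Theorems \ref{thm:delay} and \ref{thm:nospeed} convert these results into guarantees on the queuing delay. Finally, Theorem \ref{thm:hard} shows that, unless $\mathrm{P}=\mathrm{NP}$, general metrics require both spare storage and speed-up. We are not aware of an earlier constant-factor guarantee for all cells with an additive constant storage overhead.

\section{System Model}
This section describes the network, the files and the traffic. All numerical inputs are rational.

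\subsection{Network Architecture}
The BSs form the set $\K=\{1,\dots,K\}$, and BS $k$ has capacity $C_k$. Node $0$ is the core network, which holds every file. The nodes $V=\K\cup\{0\}$ carry a metric $d$, in which distinct nodes may be at distance zero. We write $B(k,t)=\{i\in V:d(k,i)\le t\}$.

The network is \emph{hierarchical} if
\[
d(i,j)\le\max\{d(i,k),d(k,j)\}\qquad\text{for all } i,j,k\in\K .
\]
Its \emph{clusters} are the singletons of $\K$ and the sets $B(k,t)\cap\K$ with $k\in\K$. Any two clusters are nested or disjoint, so they form a tree with root $\K$. The depth of the tree is unrestricted.

\subsection{Content Characteristics}
File $f$ has size $S_f>0$, and $S_{\max}=\max_fS_f$. A \emph{placement} is a binary matrix $c=(c_{k,f})$ that is fixed over time. It is \emph{feasible} if
\begin{equation}\label{eq:cap}
\sum_f c_{k,f}S_f\le C_k\qquad\text{for all }k\in\K .
\end{equation}
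It \emph{uses $\sigma$ spare files} if it becomes feasible after at most $\sigma$ files are removed from each cache. It has \emph{overflow $\Omega$} if it satisfies \eqref{eq:cap} with $C_k+\Omega$ in place of $C_k$.

\subsection{Traffic Characteristics}
\subsubsection{User Request}
Requests for $f$ reach BS $k$ as independent Poisson streams with arbitrary rates $\lambda_{k,f}\ge0$. Let $\lambda_k=\sum_f\lambda_{k,f}$ and $\lambda=\sum_k\lambda_k$. A BS with $\lambda_k=0$ only provides storage and is omitted from all delay expressions.

\subsubsection{Service Mechanism}
Each BS serves its own requests, either first in first out (FIFO) or by processor sharing (PS), and fetches each file from the nearest copy. As in \cite{SCL}, a request queues only at the BS where it arrives.

\subsubsection{Service Rate}
A request for $f$ at BS $k$ that is fetched over distance $t$ has service time
\[
(\tau_{k,f}+s_{k,f}\,t/\alpha)\,\xi .
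\]
Here $\tau_{k,f}>0$ is the mean wireless transmission time and $s_{k,f}\ge0$ is the fetch time per unit distance. The variable $\xi$ is nonnegative and independent across requests, with mean $1$ and second moment $\nu_{k,f}$. The \emph{speed-up} $\alpha\ge1$ applies to fetching only. The original network has $\alpha=1$.

The \emph{three-route model} of \cite{SCL} has exponential $\xi$ and $\tau_{k,f}=s_{k,f}=\tau_1$. Distinct BSs are at distance $k_2-1$, and the core is at distance $k_3-1$ from each BS, where $k_3\ge k_2\ge1$. The mean service times of the local, cooperative and backhaul routes are then $\tau_1$, $k_2\tau_1$ and $k_3\tau_1$. This model is hierarchical.

\section{Delay Analysis and Problem Formulation}
We first extend the delay to fractional placements. We then show that one linear inequality per cell controls it.

\subsection{Fractional Placements}
A \emph{fractional placement} is a matrix $x$ with entries in $[0,1]$ that satisfies \eqref{eq:cap}. Put $x_{0,f}=1$ and $x_f(A)=\sum_{i\in A}x_{i,f}$. For $0<p\le1$ define
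\[
Q_{k,f}(p)=\min\{t\ge0: x_f(B(k,t))\ge p\}.
\]
The \emph{fetch distance} $D_{k,f}(x)$ is the random variable $Q_{k,f}(U)$, where $U$ is uniform on $(0,1]$. For a binary matrix, feasible or not, this is the distance to the nearest copy.

A \emph{cost profile} is a family of nondecreasing functions $g_{k,f}$ on $[0,\infty)$ with $g_{k,f}(0)=0$, computable exactly in polynomial time. The cost of cell $k$ is
\begin{align}
G_k(x)&=\sum_f\E\,g_{k,f}(D_{k,f}(x))\nonumber\\
&=\sum_f\sum_t w_{k,f,t}\,\big(1-x_f(B(k,t))\big)^+ .\label{eq:G}
\end{align}
Here $t$ ranges over the distinct distances from $k$ other than the largest, and $w_{k,f,t}\ge0$ is the increase of $g_{k,f}$ from $t$ to the next distance. Thus $G_k$ is convex and piecewise linear, and upper bounds on it can be written in a linear program (LP) of polynomial size.

\subsection{Average Delay in a Single Cell}
With $Y_{k,f}=\tau_{k,f}+s_{k,f}D_{k,f}(x)/\alpha$, let
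\begin{align*}
\rho_k(x;\alpha)&=\sum_f\lambda_{k,f}\,\E\,Y_{k,f},\\
\omega_k(x;\alpha)&=\frac12\sum_f\lambda_{k,f}\nu_{k,f}\,\E\,Y_{k,f}^2 .
\end{align*}
The following M/G/1 formulas are standard \cite{Kleinrock}.

\begin{proposition}
Queue $k$ is stable if and only if $\rho_k<1$. Its mean delay is then
\begin{equation}\label{eq:T}
T_k(x;\alpha)=
\begin{cases}
\dfrac{\rho_k}{\lambda_k}+\dfrac{\omega_k}{1-\rho_k}&\text{(FIFO)},\\[2ex]
\dfrac{\rho_k}{\lambda_k(1-\rho_k)}&\text{(PS)}.
\end{cases}
\end{equation}
\end{proposition}

We set $T_k=\infty$ if $\rho_k\ge1$. In the three-route model, the FIFO formula is the delay expression of \cite{SCL}. It depends on two moments, but they can be combined into one test.

\begin{lemma}\label{lem:tangent}
Let $\rho<1$ and $\omega,\omega',\lambda_k>0$. Put $W=\omega/(1-\rho)$ and $\beta=W+(1-\rho)/\lambda_k$. If $\beta\rho'+\omega'\le\beta\rho+\omega$, then $\rho'<1$ and
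\[
\frac{\rho'}{\lambda_k}+\frac{\omega'}{1-\rho'}\le\frac{\rho}{\lambda_k}+\frac{\omega}{1-\rho}.
\]
\end{lemma}
\begin{proof}
Let $\delta=\rho'-\rho$. The hypothesis gives
\begin{align*}
0<\omega'&\le W(1-\rho)-\beta\delta\\
&=(W-\delta/\lambda_k)(1-\rho')-\delta^2/\lambda_k .
\end{align*}
Since $W\le\beta$, the first line implies $\delta<1-\rho$, that is, $\rho'<1$. The second line then gives $\omega'/(1-\rho')\le W-\delta/\lambda_k$.
\end{proof}

\subsection{Optimization Problem}
The average delay is $T=\lambda^{-1}\sum_k\lambda_kT_k$. Given targets $t_k\in(0,\infty]$, the benchmark is
\begin{align}
T^*=\min_c\ \ &T(c;1)\nonumber\\
\text{s.t.}\ \ &c\text{ is a feasible placement},\label{eq:opt}\\
&T_k(c;1)\le t_k\quad\text{for all }k .\nonumber
\end{align}
The problem of \cite{SCL} is the case where all $t_k=\infty$. We assume that $T^*<\infty$, but no stable placement is given.

The FIFO delay is not convex in $(\rho_k,\omega_k)$, so we use a linear surrogate. Write $\rho_k(x;1)=\rho_k^0+u_k(x)$ and $\omega_k(x;1)=\omega_k^0+v_k(x)$, where the superscript $0$ denotes the value when all fetch distances vanish. Both $u_k$ and $v_k$ have the form \eqref{eq:G}. Let $\Delta_k=1-\rho_k^0$, which is positive because $T^*<\infty$. Define
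\[
L_k(x)=
\begin{cases}
\dfrac{\rho_k^0+u_k}{\lambda_k}+\dfrac{\omega_k^0(1+u_k/\Delta_k)+v_k}{\Delta_k}&\text{(FIFO)},\\[2ex]
\dfrac1{\lambda_k}\Big(\dfrac{1+u_k/\Delta_k}{\Delta_k}-1\Big)&\text{(PS)}.
\end{cases}
\]

\begin{lemma}\label{lem:linear}
If $u_k(x)\le\Delta_k$, then $T_k(x;2)\le L_k(x)\le T_k(x;1)$.
\end{lemma}
\begin{proof}
Let $z=u_k/\Delta_k\in[0,1]$, so that $1-\rho_k(x;1)=\Delta_k(1-z)$. A speed-up of two replaces $u_k$ by $u_k/2$, and $v_k$ by at most $v_k/2$. Substitute into \eqref{eq:T} and use
\[
\frac1{1-z/2}\le1+z\le\frac1{1-z},\qquad \frac{1/2}{1-z/2}\le1\le\frac1{1-z}.\qedhere
\]
\end{proof}

\section{Approximation Algorithms}
We round fractional placements first in hierarchical networks and then in arbitrary metrics. The delay guarantees follow in Section \ref{sec:delay}. All algorithms are deterministic.

\subsection{A Special Case: Hierarchical Networks}
\begin{theorem}\label{thm:tree}
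In a hierarchical network, let $x$ be a fractional placement and fix a cost profile. In polynomial time one can find a placement $c$ that uses four spare files and satisfies $G_k(c)\le G_k(x)$ for every $k$. In the three-route model, three spare files suffice.
\end{theorem}
\begin{proof}
We use iterative rounding \cite{LRS} from the root downward. Terms of \eqref{eq:G} whose ball contains the core vanish, and every other ball is a cluster. Hence
\[
G_k(x)=\sum_f\sum_{A\ni k}w_{k,f,A}\,(1-x_f(A))^+
\]
with $w_{k,f,A}\ge0$, where $A$ ranges over clusters. For $k\in A$, let $G_k^A$ be the part of this sum over clusters contained in $A$. It depends only on the variables of BSs in $A$.

\emph{Rounding.} Process each cluster after its parent. At cluster $A$, keep all integral variables fixed. Replace the fractional variables of the BSs in $A$ by a vertex of the polytope defined as follows:
\begin{enumerate}
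\item each variable lies in $[0,1]$;
\item for each file $f$ and cluster $A'\subseteq A$, we require $x_f(A')\ge1$ if this currently holds, and $x_f(A')\le1$ otherwise;
\item the storage used at each $k\in A$ does not increase;
\item $G_k^A$ does not increase for any $k\in A$.
\end{enumerate}
Condition 2) makes condition 4) linear, and the current point is feasible. Only right-hand sides depend on earlier vertices, so all numbers have polynomial length. Let $x^A$ be the new point, and let $\Phi_A$ be the set of its fractional variables in $A$.

At a vertex, the tight constraints restricted to $\Phi_A$ have rank $|\Phi_A|$. Conditions 3) and 4) contribute at most $2|A|$. A tight constraint $x_f(A')=1$ that contains a fractional variable contains at least two. Two such constraints for the same file are disjoint or nested. If they are nested, they contain the same fractional variables, since both sums equal one. Condition 2) therefore contributes at most $|\Phi_A|/2$, and
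\begin{equation}\label{eq:count}
|\Phi_A|\le4|A| .
\end{equation}
When all clusters are processed, set the remaining fractional variables to zero. The result is feasible.

\emph{Spare copies.} For $(i,f)\in\Phi_\K$, let $A(i,f)$ be the smallest cluster $A$ with $(i,f)\in\Phi_A$. Take these variables in nondecreasing order of $|A(i,f)|$. For each one, store $f$ at a BS of $A=A(i,f)$ that has received fewer than four spare copies. Such a BS exists by \eqref{eq:count}. Indeed, each earlier copy placed in $A$ came from a variable whose cluster is contained in $A$, and that variable belongs to $\Phi_A$. Call the final placement $c$.

\emph{Cost.} For every cluster $A$ and file $f$,
\begin{equation}\label{eq:miss}
(1-c_f(A))^+\le(1-x^A_f(A))^+ .
\end{equation}
If $f$ has a variable in $\Phi_A$, then $A$ contains a spare copy of $f$. Otherwise the variables of $f$ in $A$ are integral in $x^A$ and are never lowered. This proves \eqref{eq:miss}.

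We now show $G_k^A(c)\le G_k^A(x^A)$ by induction from the leaves. For a singleton this follows from \eqref{eq:miss}. Otherwise let $A'$ be the child of $A$ containing $k$. Induction and condition 4) give
\[
G_k^{A'}(c)\le G_k^{A'}(x^{A'})\le G_k^{A'}(x^A),
\]
and \eqref{eq:miss} handles the terms of $A$ itself. At the root we obtain $G_k(c)\le G_k(x^\K)\le G_k(x)$.

\emph{Three routes.} Here the clusters are $\K$ and the singletons. After the root step, a file with $n_f\ge1$ fractional variables contributes at most $\lfloor n_f/2\rfloor\le n_f-1$ to the rank through condition 2). So at most $2K$ files have fractional variables. Store them as spare copies, two per BS. Then, at each BS $k$, minimize $G_k^{\{k\}}$ over its fractional variables under condition 3). This is a fractional knapsack problem, and its greedy solution has at most one fractional variable. Round that variable up. Inequality \eqref{eq:miss} holds at the root, and no singleton cost increases, so the same cost bound follows.
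\end{proof}

\subsection{The General Case}
\begin{theorem}\label{thm:general}
In any metric, let $x$ be a fractional placement, fix a cost profile, and let $0<\varepsilon\le1$. In polynomial time one can find a placement $c$ with overflow $(1+\varepsilon)S_{\max}$ such that
\begin{equation}\label{eq:main}
\sum_f g_{k,f}\big(D_{k,f}(c)/74\big)\le\frac{12}{\varepsilon}\,G_k(x)\qquad\text{for every }k .
\end{equation}
For unit sizes and integer capacities, $c$ uses one spare file.
\end{theorem}

For linear costs and $\varepsilon=1$, every cell is within a factor $888$ of its fractional cost. In particular, with unit sizes and integer capacities, the largest cell cost has a constant-factor approximation that uses one spare file.

The proof needs two lemmas. Rounding at one distance scale leaves a bounded number of exceptions per node, but repeating it could accumulate exceptions from every scale. The first lemma prevents this. It uses a halving effect of doubled capacity that is familiar from load balancing \cite{ABL}.

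\begin{lemma}\label{lem:hosts}
Let each of finitely many objects $\phi$ have a position $\pi_\phi\in V$ and a radius $r_\phi\in[0,\infty)$, and let $b\ge1$ be an integer. Suppose that for every $r\ge0$ there is a map $M_r$ from $\{\phi:r_\phi\le r\}$ to $V$ that satisfies $d(\pi_\phi,M_r(\phi))\le r$ and sends at most $b$ objects to any node.

Then one can find in polynomial time hosts $h_\phi\in V$ with $d(\pi_\phi,h_\phi)\le8r_\phi$ such that each node hosts at most $6b$ objects.
\end{lemma}
\begin{proof}
By the integrality of network flows, it suffices to show that a fractional assignment exists. A maximum flow computation then finds the hosts.

If all radii vanish, use $M_0$. Otherwise let $a_0=0$, let $a_1$ be the least positive radius, and let $a_\ell=4^{\ell-1}a_1$ for $\ell\ge1$. The \emph{level} of $\phi$ is the least $\ell$ with $r_\phi\le a_\ell$. It satisfies $a_\ell\le4r_\phi$. We distribute one unit of mass per object, in increasing order of level. The mass of an object of level $\ell$ will stay within distance $2a_\ell\le8r_\phi$ of its position.

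Let $\ell_v$ be the first level after which node $v$ holds mass at least $2b$, with $\ell_v=\infty$ if there is none. At that time, mark exactly $2b$ of the mass at $v$. Let $\mu_v(\phi)$ be the marked amount that belongs to $\phi$. Then $\sum_v\mu_v(\phi)\le1$.

For $j\ge\ell_v$, a \emph{$j$-step} from $v$ sends a fraction $\mu_v(\phi)/(2b)$ of the moving mass at $v$ to $M_{a_j}(\phi)$, for each $\phi$. Marked objects at $v$ have level at most $j$, so this is well defined. The step has length at most $2a_j+a_j=3a_j$. If every node sends at most $\theta$ in a $j$-step, then node $u$ receives at most
\begin{equation}\label{eq:halve}
\frac{\theta}{2b}\sum_{\phi:\,M_{a_j}(\phi)=u}\ \sum_v\mu_v(\phi)\le\frac\theta2 .
\end{equation}

To distribute level $\ell$, start each of its objects at $M_{a_\ell}(\phi)$. In stage $n=1,2,\dots$, the moving mass at $v$ takes an $(\ell-n)$-step if $\ell_v\le\ell-n$, and otherwise stops permanently at $v$. This rule refers only to completed levels, and all mass stops by stage $\ell+1$. The distance from the object's position is at most
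\[
a_\ell+3(a_{\ell-1}+\dots+a_0)\le2a_\ell ,
\]
as required.

By \eqref{eq:halve}, each node holds at most $b\,2^{1-n}$ moving mass at the start of stage $n$. If $\ell\ge\ell_v$, mass can stop at $v$ only in stages $n>\ell-\ell_v$. Level $\ell$ therefore adds at most $2b\cdot2^{\ell_v-\ell}$ to $v$. These amounts sum to at most $4b$ over all $\ell\ge\ell_v$. The levels before $\ell_v$ contribute less than $2b$, so the total is at most $6b$.
\end{proof}

The Shapley--Folkman lemma \cite{Starr} rounds a sum of convex combinations except for as many summands as there are constraints. In the following local version, each node hosts boundedly many exceptions. An exception may be omitted from a constraint only if its host is not much farther from it than that constraint is.

\begin{lemma}\label{lem:SF}
Let $b$ rows be attached to each node of $V$. Let each of finitely many objects $\phi$ have a position $\pi_\phi\in V$, a finite set of options, and a probability vector $z_\phi$ on these options. Option $o$ of $\phi$ has an entry $a_{\phi,o}(e)\ge0$ in each row $e$.

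In polynomial time one can choose an option $o_\phi$ and a radius $r_\phi\in[0,\infty]$ for every object so that the following hold.
\begin{enumerate}
\item[(a)] For every node $v$ and every row $e$ at $v$,
\[
\sum_{\phi:\,d(v,\pi_\phi)<r_\phi}a_{\phi,o_\phi}(e)\le\sum_\phi\sum_o z_\phi(o)\,a_{\phi,o}(e).
\]
\item[(b)] Each object of finite radius has a host $h_\phi$ with $d(\pi_\phi,h_\phi)\le8r_\phi$, and each node hosts at most $6b$ objects.
\end{enumerate}
\end{lemma}
\begin{proof}
Call the right-hand side in (a) the \emph{budget} of $e$. Let $\delta_1>\dots>\delta_n=0$ be the distinct distances in $V$, and put $\delta_0=\infty$. Initially all objects are \emph{open}.

In round $t=1,\dots,n$, consider the polytope of probability vectors $z'_\phi$ for the open objects such that, for each row $e$ at each node $v$,
\[
\sum_{\substack{\phi\text{ open}\\ d(v,\pi_\phi)\le\delta_t}}\sum_o z'_\phi(o)\,a_{\phi,o}(e)
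+\sum_{\substack{\phi\text{ settled}\\ d(v,\pi_\phi)<r_\phi}}a_{\phi,o_\phi}(e)
\]
is at most the budget. Compute a vertex. Each open object whose vector is concentrated on one option becomes \emph{settled}, with that option and with $r_\phi=\delta_{t-1}$.

The given vectors are feasible in round $1$. For distances in $V$, the conditions $d\le\delta_t$ and $d<\delta_{t-1}$ are equivalent, so settling an object changes no sum. Passing to the next round only deletes nonnegative terms. Hence every polytope is nonempty. After round $n$, give each object that is still open an arbitrary option and radius $0$. This proves (a).

The objects with $r_\phi\le\delta_t$ are exactly those still open after round $t$. Let $\Psi$ be any set of them. For each $\phi\in\Psi$, choose two options with positive probability at the vertex of round $t$, and consider shifting probability from one to the other. These $|\Psi|$ linearly independent directions affect only rows within distance $\delta_t$ of a position in $\Psi$. If there were fewer than $|\Psi|$ such rows, a nonzero combination of the directions would change no row. We could then move both ways along it, which is impossible at a vertex.

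By Hall's theorem, the objects with $r_\phi\le\delta_t$ can thus be matched to distinct rows within distance $\delta_t$. This matching sends at most $b$ objects to any node. For any $r\ge0$, take $M_r$ from the largest $\delta_t\le r$. Lemma \ref{lem:hosts} now gives (b).
\end{proof}

A direct use of Lemma \ref{lem:SF} would cost $6b$ whole files per cache. To reduce this to one, we apply the lemma only to a small fraction of each copy.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\eta=\varepsilon/12$.

\emph{Step 1: centers.} We use the clustering of \cite{LV,CGTS}. Fix a file $f$ and write $q_k=Q_{k,f}(1-\eta)$, suppressing $f$. Scan the BSs in nondecreasing order of $q_k$. If an existing center lies within distance $2q_k$ of $k$, assign $k$ to it. Otherwise make $k$ a center and assign it to itself. If $k$ is assigned to $j$, and $j'\ne j$ is another center, then
\begin{equation}\label{eq:centers}
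q_j\le q_k,\quad d(k,j)\le2q_k,\quad d(j,j')>2\max\{q_j,q_{j'}\}.
\end{equation}
A center \emph{owns} the nodes that are strictly closer to it than to any other center of $f$. By \eqref{eq:centers}, $j$ owns all of $B(j,q_j)$.

Create an object $\phi=(f,j)$ at position $j$ for each center $j$. List the nodes by distance from $j$, and lay their masses $x_{i,f}$ end to end. Let $i_\phi(p)$ be the node that covers the point $p\in(0,1]$. Then $d(j,i_\phi(p))=Q_{j,f}(p)$.

Let $\kappa_\phi(i)$ be the part of $(0,1-\eta]$ covered by $i$, measured by length. We call $\kappa_\phi$ the \emph{base} of $\phi$. It has mass $1-\eta$ and is supported in $B(j,q_j)$. Let $\eta z_\phi(i)$ be the part of $(1-\eta,1]$ covered by $i$. Then $z_\phi$ is a probability vector, and the nodes in its support are the options of $\phi$. We have
\begin{equation}\label{eq:split}
\kappa_\phi(i)+\eta z_\phi(i)\le x_{i,f}.
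\end{equation}

\emph{Step 2: rows.} Attach a storage row and a cost row to each BS, and two zero rows to the core.

In the storage row of BS $i$, option $i$ of $\phi=(f,j)$ has entry $\eta S_f$ if $j$ owns $i$. All other entries are zero. For each file, at most one center owns $i$. By \eqref{eq:split}, the budget of this row plus the storage taken by the bases at $i$ is at most $C_i$.

In the cost row of BS $k$, entries are nonzero only for objects $\phi=(f,j)$ such that $k$ is assigned to $j$ for file $f$. Option $i$ of such an object has entry $g_{k,f}(t_{k,f}(i))-g_{k,f}(q_k)$, where
\[
t_{k,f}(i)=\max\{q_k,\ d(j,i)/3\}.
\]
For $p>1-\eta$ we have $q_k\le Q_{k,f}(p)$. By the triangle inequality and \eqref{eq:centers},
\[
Q_{j,f}(p)\le Q_{k,f}(p)+2q_k\le3Q_{k,f}(p).
\]
Thus $t_{k,f}(i_\phi(p))\le Q_{k,f}(p)$, and so
\begin{align}
\sum_i z_\phi(i)\,g_{k,f}(t_{k,f}(i))&\le\frac1\eta\int_{1-\eta}^1 g_{k,f}(Q_{k,f}(p))\,dp\nonumber\\
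&\le\frac1\eta\,\E\,g_{k,f}(D_{k,f}(x)).\label{eq:tail}
\end{align}

Apply Lemma \ref{lem:SF} with $b=2$. For BS $k$, file $f$ and the corresponding object $\phi=(f,j)$, put
\[
\theta_{k,f}=\begin{cases}t_{k,f}(o_\phi)&\text{if }d(k,j)<r_\phi,\\ q_k&\text{otherwise.}\end{cases}
\]
Add $\sum_fg_{k,f}(q_k)$ to both sides of (a) for the cost row of $k$. With \eqref{eq:tail} this gives
\begin{equation}\label{eq:theta}
\sum_f g_{k,f}(\theta_{k,f})\le G_k(x)/\eta .
\end{equation}

\emph{Step 3: a new fractional solution.} Build a nonnegative matrix $y$. Each object $\phi=(f,j)$ contributes the following mass of file $f$:
\begin{itemize}
\item its base $\kappa_\phi$;
\item mass $\eta$ at $o_\phi$, if $j$ owns $o_\phi$ and $d(j,o_\phi)<r_\phi$;
\item mass $\eta$ at $h_\phi$, if $r_\phi<\infty$.
\end{itemize}
By (a) for the storage rows, the first two contributions use at most $C_i$ at BS $i$. By (b), the third uses at most $12\eta S_{\max}$. Hence
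\begin{equation}\label{eq:y}
\sum_f y_{i,f}S_f\le C_i+\varepsilon S_{\max}.
\end{equation}

Let $m_\phi=\min\{d(j,o_\phi),r_\phi\}$ and $R_\phi=\max\{q_j,8m_\phi\}$. We claim that
\begin{equation}\label{eq:unit}
y_f(B(j,R_\phi))\ge1 .
\end{equation}
The base supplies mass $1-\eta$. If $r_\phi\le d(j,o_\phi)$, the host supplies the remaining $\eta$. If $d(j,o_\phi)<r_\phi$ and $j$ owns $o_\phi$, then $o_\phi$ supplies it.

In the remaining case, $m_\phi=d(j,o_\phi)$, and another center $j'$ of $f$ has $d(j',o_\phi)\le m_\phi$. Then $d(j,j')\le2m_\phi$, and $q_{j'}<m_\phi$ by \eqref{eq:centers}. The base of $(f,j')$ therefore lies in $B(j,3m_\phi)$ and supplies another $1-\eta\ge\eta$. This proves \eqref{eq:unit}.

\emph{Step 4: whole files.} For each file, scan the balls $B(j,R_\phi)$ in nondecreasing order of radius. Select a ball if it is disjoint from all balls already selected for that file. Regard each selected ball as a job of size $S_f$. By \eqref{eq:unit}, it can be assigned fractionally to its own nodes, using at most $y_{i,f}$ at node $i$. Disjointness ensures that the fractional load of each BS obeys \eqref{eq:y}.

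The rounding of Shmoys and Tardos \cite{ST} converts a fractional assignment of jobs, in polynomial time, into an integral one within its support. It increases the load of each machine by at most the largest job size. Store each file at the nodes chosen for its jobs. The resulting placement $c$ has overflow $(1+\varepsilon)S_{\max}$. For unit sizes and integer capacities, the fractional loads are at most $C_i+1$, and an integral flow preserves these bounds.

Every ball $B(j,R_\phi)$ meets a selected ball of no larger radius. So $c$ has a copy of $f$ within distance $3R_\phi$ of $j$.

Let $k$ be assigned to $j$. If $d(k,j)<r_\phi$, then $m_\phi\le d(j,o_\phi)\le3\theta_{k,f}$. Otherwise $m_\phi\le r_\phi\le d(k,j)\le2\theta_{k,f}$. In both cases $q_j\le q_k\le\theta_{k,f}$, so $R_\phi\le24\theta_{k,f}$. Therefore
\[
D_{k,f}(c)\le2q_k+3R_\phi\le74\,\theta_{k,f}.
\]
Together with \eqref{eq:theta}, this proves \eqref{eq:main}.
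\end{proof}

\subsection{Delay Guarantees}\label{sec:delay}
The results below hold for FIFO and for PS unless a discipline is specified.

\begin{corollary}\label{cor:dominate}
Let $x$ be a fractional placement under which all queues are stable at speed-up $\alpha$. In polynomial time one can find a placement $c$ as follows.
\begin{enumerate}
\item In any metric and for $0<\varepsilon\le1$, $c$ satisfies the storage bounds of Theorem \ref{thm:general}, and $T_k(c;888\alpha/\varepsilon)\le T_k(x;\alpha)$ for every $k$.
\item In a hierarchical network, $c$ satisfies the storage bounds of Theorem \ref{thm:tree}, and $T_k(c;\alpha)\le T_k(x;\alpha)$ for every $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
Dividing each $s_{k,f}$ by $\alpha$, we may assume $\alpha=1$. For PS, take $g_{k,f}(t)=\lambda_{k,f}s_{k,f}t$, so that $G_k=u_k$. For FIFO, let $\beta_k$ be the coefficient of Lemma \ref{lem:tangent} at $(\rho_k(x;1),\omega_k(x;1))$, and take
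\[
g_{k,f}(t)=\lambda_{k,f}\Big(\beta_ks_{k,f}t+\nu_{k,f}\big(\tau_{k,f}s_{k,f}t+\tfrac12s_{k,f}^2t^2\big)\Big),
\]
so that $G_k=\beta_ku_k+v_k$.

These functions are convex and vanish at zero. Hence
\[
g_{k,f}(\varepsilon t/888)\le(\varepsilon/12)\,g_{k,f}(t/74).
\]
By Theorem \ref{thm:general} or \ref{thm:tree}, the cost of $c$ at the stated speed-up is at most $G_k(x)$ in every cell. For PS this means that $\rho_k$ does not increase, so neither does $T_k$. For FIFO it is the hypothesis of Lemma \ref{lem:tangent}.
\end{proof}

\begin{theorem}\label{thm:delay}
Suppose that $T^*<\infty$ in \eqref{eq:opt}. In polynomial time one can find a placement $c$ with
\[
T(c;\alpha)\le T^*\quad\text{and}\quad T_k(c;\alpha)\le t_k\ \text{ for all }k ,
\]
in each of the following settings:
\begin{enumerate}
\item any metric, with overflow $(1+\varepsilon)S_{\max}$ and $\alpha=1776/\varepsilon$, for any $0<\varepsilon\le1$;
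\item any metric, unit sizes and integer capacities, with one spare file and $\alpha=1776$;
\item a hierarchical network, with four spare files (three in the three-route model) and $\alpha=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Minimize $\lambda^{-1}\sum_k\lambda_kL_k(x)$ over fractional placements, subject to $u_k(x)\le\Delta_k$ and $L_k(x)\le t_k$ for all $k$. Each $L_k$ is affine and nondecreasing in $(u_k,v_k)$, so by \eqref{eq:G} this is an LP.

By Lemma \ref{lem:linear}, an optimal placement for \eqref{eq:opt} is feasible for the LP and has objective value at most $T^*$. By the same lemma, an optimal LP solution $x$ satisfies $T_k(x;2)\le L_k(x)\le t_k$ and $T(x;2)\le T^*$. Apply Corollary \ref{cor:dominate} to $x$ at speed-up two.
\end{proof}

In hierarchical networks we can also do without speed-up. Part 2) below addresses the optimization problem of \cite{SCL}.

\begin{theorem}\label{thm:nospeed}
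Let all $t_k=\infty$, suppose that $T^*<\infty$, and fix $\varepsilon>0$. In polynomial time one can find a placement $c$ as follows.
\begin{enumerate}
\item In a hierarchical network under PS, $c$ uses four spare files and $T(c;1)\le(1+\varepsilon)T^*$.
\item In the three-route model under FIFO, $c$ uses three spare files and $T(c;1)\le(1+\varepsilon)\Gamma T^*$, where
\[
\Gamma=\frac{(1+\sqrt{k_3})^2}{4\sqrt{k_3}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Corollary \ref{cor:dominate}, it suffices to find a fractional placement with the stated delay. We do so by convex programming.

Every stable placement has $1-\rho_k\ge2^{-N}$, where $N$ is a fixed polynomial in the input length. We add this constraint. On the resulting polytope, the objectives below have gradients at most $2^{\mathrm{poly}}$ and values at least $2^{-\mathrm{poly}}$. The ellipsoid method therefore minimizes them within a factor $1+\varepsilon$ in polynomial time \cite{GLS}.

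For 1), the PS delay is convex and increasing in $\rho_k$, and $\rho_k$ is convex in $x$. So we minimize $T(x;1)$ directly.

For 2), add variables $y_f$ with
\[
\max_{k\in\K}x_{k,f}\le y_f\le\min\{1,x_f(\K)\}.
\]
Let a request for $f$ at BS $k$ use the three routes with probabilities $x_{k,f}$, $y_f-x_{k,f}$ and $1-y_f$. The corresponding $\rho_k$ and $\omega_k$ are affine in $(x,y)$. They are at least $\rho_k(x;1)$ and $\omega_k(x;1)$, with equality when each $y_f$ is at its upper bound.

The ratio $\theta=\omega_k/(\tau_1\rho_k)$ is a weighted average of $1$, $k_2$ and $k_3$, so it lies in $[1,k_3]$. As in the proof of the Kantorovich inequality,
\[
2\sqrt{\theta\sqrt{k_3}}\le\theta+\sqrt{k_3}\le(1+\sqrt{k_3})\sqrt\theta .
\]
The left inequality is that of the arithmetic and geometric means. The right one is $(\sqrt\theta-1)(\sqrt\theta-\sqrt{k_3})\le0$. Define
\[
\widehat W_k=\frac{(\omega_k+\sqrt{k_3}\,\tau_1\rho_k)^2}{\tau_1(1+\sqrt{k_3})^2\,\rho_k(1-\rho_k)} .
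\]
Squaring the inequalities gives
\[
\widehat W_k\le\frac{\omega_k}{1-\rho_k}\le\Gamma\widehat W_k .
\]
Also, $\widehat W_k$ is the square of an affine function divided by a positive concave function, so it is convex.

Minimize $\lambda^{-1}\sum_k(\rho_k+\lambda_k\widehat W_k)$. Its minimum is at most $T^*$. Since $\Gamma\ge1$, the delay $T(x;1)$ of any solution is at most $\Gamma$ times its objective value.
\end{proof}

For the value $k_3=20$ used in the simulations of \cite{SCL}, we have $\Gamma<1.68$. Stability does not depend on the discipline. So part 1) also shows that four spare files suffice to stabilize, without speed-up, any hierarchical FIFO network that has a stable feasible placement.

\section{Impact of the Network Resources}
We now show that neither resource in Theorem \ref{thm:delay} can replace the other, even if the only goal is stability.

\begin{theorem}\label{thm:hard}
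Assume $\mathrm{P}\ne\mathrm{NP}$, and consider instances with unit sizes that have a stable feasible placement at $\alpha=1$.
\begin{enumerate}
\item For every constant $\alpha\ge1$, no polynomial-time algorithm always finds a feasible placement that is stable at speed-up $\alpha$. This holds in the three-route model, even if some feasible placement has all $\rho_k\le1/2$.
\item There is a constant $\alpha_0>1$ such that, for every constant $\sigma\ge1$, no polynomial-time algorithm always finds a placement that uses $\sigma$ spare files and is stable at speed-up $\alpha_0$. This holds when all distances between distinct nodes are $1$ or $2$.
\end{enumerate}
\end{theorem}

\textbf{Impact of the spare storage.}
Part 1) is closely related to the hardness of robust $k$-median \cite{robust}. We give a short reduction based on the clique construction of \cite{CK}.

\begin{proof}[Proof of 1)]
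Let $t=\lceil6\alpha\rceil$. Given a graph on $n$ vertices and an integer $M\le n$, take the vertices as files. Create one BS with capacity $n-M$ and no traffic. For every $t$-clique, create a BS with capacity zero and total rate $1/6$, spread uniformly over the clique. Let $\tau_1=1$, $k_2=2$ and $k_3=t+1$.

Suppose that $M$ is the independence number. Storing the complement of a maximum independent set leaves at most one file of each clique uncached. Every load is then at most $(3t-1)/(6t)<1/2$.

Every feasible placement leaves at least $M$ files uncached. If these contain a $t$-clique, its BS has load at least $(t+1)/(6\alpha)>1$. So the assumed algorithm, run for every value of $M$, finds a set with no $t$-clique whose size is at least the independence number.

In a graph with at least $m^{t-1}$ vertices and no $t$-clique, one can find $m$ independent vertices in polynomial time. This is trivial for $t=2$. For larger $t$, recurse into the neighborhood of a vertex of degree at least $m^{t-2}$ if there is one, and otherwise choose vertices greedily.

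We would thus approximate the maximum independent set within a factor $2n^{1-1/(t-1)}$. But approximating it within $n^{1-\delta}$ is NP-hard for every $\delta>0$ \cite{Zuckerman}.
\end{proof}

In particular, unless $\mathrm{P}=\mathrm{NP}$, the problem of \cite{SCL} has no finite approximation ratio under exact capacities. Theorem \ref{thm:nospeed} gives a finite ratio with three spare files.

\textbf{Impact of the fetch speed.}
There is a constant $\gamma\in(0,1)$ for which it is NP-hard to distinguish two kinds of $5$-regular graphs \cite{Petrank,FHKS}. Graphs of the first kind are $3$-colorable. In graphs of the second kind, every $3$-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.

\begin{proof}[Proof of 2)]
Let $H$ be the Cartesian product of such a graph with a triangle. It is $7$-regular, with $n$ vertices, say, and $7n/2$ edges. For the first kind, $H$ is $3$-colorable.

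For the second kind, an independent set $I$ of $H$ properly colors $|I|$ of the $n/3$ original vertices. Any extension of this coloring has at most $5(n/3-|I|)$ monochromatic edges, out of $5n/6$. Hence $|I|\le n/3-\gamma n/6$. Consequently every vertex set $U$ of $H$ spans at least $|U|-n/3+\gamma n/6$ edges.

Let $N=\lceil100\sigma/\gamma\rceil$ and take $3N$ files. Each vertex of $H$ is a BS with capacity $2N$ and no traffic. Each edge is a BS with capacity zero and uniform requests. An edge is at distance $1$ from its endpoints. All other distances between distinct nodes are $2$.

If $H$ is $3$-colorable, split the files into three equal groups, and store group $i$ at the vertices not colored $i$. Every request then has fetch distance $1$.

For the second kind, consider any placement with $\sigma$ spare files. Let $U_f$ be the set of vertices that do not store $f$. On average over $f$, we have $|U_f|\ge n/3-n\sigma/(3N)$, so $U_f$ spans at least $n(\gamma/6-\sigma/(3N))$ edges on average. Hence, for some edge, a fraction at least $\frac27(\gamma/6-\sigma/(3N))$ of the files is absent from both endpoints. Allowing for its own $\sigma$ spare files, the mean fetch distance of this edge is at least
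\[
1+\frac27\Big(\frac\gamma6-\frac\sigma{3N}\Big)-\frac{2\sigma}{3N}\ge1+\frac\gamma{25}.
\]

Put $\zeta=\gamma/100$ and $\alpha_0=1+\zeta$. Take $\tau_{k,f}=\zeta$ and $s_{k,f}=1$, and give each edge the total rate $1/(1+2\zeta)$. For the first kind, every queue has load $(1+\zeta)/(1+2\zeta)<1$ without speed-up. For the second kind, some load at speed-up $\alpha_0$ is at least
\[
\frac{\zeta+(1+4\zeta)/(1+\zeta)}{1+2\zeta}\ge1 .
\]
The assumed algorithm would therefore distinguish the two kinds.
\end{proof}

\section{Conclusion}
We have bounded the queuing delay of cooperative caching directly, for arbitrary popularities and file sizes, when fetch distances form a metric and requests queue at their own BS. The findings can be summarized as follows.
\begin{itemize}
\item Constant spare storage per cache and a constant fetch speed-up match the optimal static placement and meet any jointly achievable per-cell targets. Neither constant depends on the number of cells or on the cache sizes.
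\item In hierarchical networks, four spare files per cache turn any stable fractional placement into a whole-file placement with no increase in the delay of any cell.
\item Unless $\mathrm{P}=\mathrm{NP}$, constant speed-up alone does not allow a stable placement to be found efficiently. In general metrics, neither does a constant number of spare files alone.
\end{itemize}

The constant $1776$ is large, and we have not tried to minimize it. We do not claim that three or four spare files are optimal, or that the factor $\Gamma$ is necessary. Networks in which a fetch also queues at the supplying BS are not covered by these results.

\end{document}
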